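# On self-dual embeddings and other low-rank modifications of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of path following changes when a linear program is modified by a few dense rows and columns, as happens in the two homogeneous self-dual formulations. Suppose the constraint matrix has $n$ columns and differs, by an arbitrary real matrix of rank $k$, from a matrix with scaled Vavasis–Ye condition number $\bar\chi^*$. We show that the central path, whenever it exists, has straight-line complexity at most $n^{O(k+1)}\log(2\bar\chi^*)$, and that an exponent linear in $k$ is necessary. The upper bound also holds for the paths of both self-dual formulations. Hence a known interior-point method, told nothing about the decomposition, solves the problem exactly or certifies primal or dual infeasibility in $n^{O(k+1)}\log(2\bar\chi^*)$ real arithmetic operations.

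## 1. Introduction

Vavasis and Ye [14] gave an interior-point algorithm for linear programming (LP) whose running time depends only on the dimension and on a condition number $\bar\chi_A$ of the constraint matrix $A$. Monteiro and Tsuchiya [9] and Dadush, Huiberts, Natura, and Végh [3] obtained bounds in terms of $\bar\chi^*_A$, its infimum over column scalings. Allamigeon, Dadush, Loho, Natura, and Végh [2] gave a method governed instead by the straight-line complexity of the central path, which is roughly the number of segments needed to approximate it. This number is polynomial in $n$ and $\log\bar\chi^*_A$, and polynomial in $n$ for generalized flows [4], but it can be exponential in general [1,6].

The condition number is fragile: one extra row can make $\bar\chi^*_A$ arbitrarily large. This affects problems with side constraints. It also affects the homogeneous self-dual formulations of Ye, Todd, and Mizuno [15] and of Nesterov, Todd, and Ye [10], which move the right-hand side and the objective into the matrix. Dadush, Koh, Natura, Olver, and Végh [5] note that the first formulation destroys total unimodularity and has an unclear effect on straight-line complexity, and they develop a multistage initialization instead.

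Here we show that the Vavasis–Ye type of bound survives every modification of bounded rank. If $A=A_0+E$ and $E$ has rank $k$, then for fixed $k$ each coordinate of the central path has straight-line complexity $O(n^{4k+1}\log(n\bar\chi^*_{A_0}))$. Nothing is assumed about the entries of $E$. Either self-dual formulation, from any starting point, costs at most a further factor $O(n^4)$ in this bound. We deduce iteration bounds for the method of [2] and for the ordinary predictor-corrector method. We also show that the exponent must grow linearly with $k$.

The closest earlier result is due to Norton, Plotkin, and Tardos [11]. Using multidimensional parametric search, they extended the strongly polynomial algorithm of Tardos [13] to allow a fixed number of arbitrary rows and columns. Their method works with the decomposition explicitly. Our result concerns the central path itself, so the algorithm need not know $k$, $A_0$, or the scaling that makes $A_0$ well conditioned.

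Our starting point is the observation of Mizuno and Todd [7] that a projective map carries the central path of one self-dual formulation to that of the other, replacing the parameter $\mu$ by $1/\mu$. We work with a class of paths that is closed under this map. For such paths we can remove one dimension of the modification at a time, each time cutting the path into polynomially many parts.

## 2. Three self-dual systems

We are concerned with the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $n\ge2$. We write $e$ for a vector of ones and $X$ for the diagonal matrix formed from $x$, and similarly for other vectors. Quotients and absolute values of vectors are taken componentwise.

For $z=(x,s)$ and $z'=(x',s')$ in $\mathbf R^N\times\mathbf R^N$, let $\langle z,z'\rangle:=x^Ts'+s^Tx'$. We call the coordinates $x_i$ and $s_i$ *mates*, and write $j^*$ for the mate of an index $j\in\{1,\dots,2N\}$. A subspace is *isotropic* if $x^Ts=0$ on it. A *self-dual system* is a set

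$$F:=\{z\in z^0+L: z>0\},$$

where $z^0>0$ and $L$ is isotropic of dimension $N$. For $z,z'\in z^0+L$ we have

$$\langle z,z'\rangle=x^Ts+(x')^Ts'. \tag{1}$$

In particular, the gap $x^Ts$ is affine on $z^0+L$. Minimizing it over the closure of $F$ is thus an LP in standard form. The orthogonal complement of $L$ is $L$ with its two blocks interchanged, so this LP is its own dual.

Our first example is the set of strictly feasible primal-dual pairs, if it is nonempty. Here $N=n$ and

$$L_0:=\ker A\times \operatorname{range}A^T.$$

For the other two, let $N=n+1$ and $z=((x,\tau),(s,\kappa))$. Choose any $z^0>0$ and let $h^0$ be its gap. Put

$$L_2:=\{z: Ax=b\tau,\ A^Ty+s=c\tau,\ \kappa=b^Ty-c^Tx\ \text{ for some }y\}.$$

This subspace is isotropic and has dimension $N$. After elimination of $y$, the formulation of [10] is

$$(HSDP_2)\qquad z\in z^0+L_2,\quad z\ge0,$$

for which one seeks a recession direction. The formulation of [15] is

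$$(HSDP_1)\qquad \min\{h^0\theta:\ z-\theta z^0\in L_2,\ \langle z,z^0\rangle=(1+\theta)h^0,\ z\ge0\}.$$

Eliminating $\theta$ turns its equations into $z\in z^0+L_1$, where

$$L_1:=\{z-\langle z,z^0\rangle z^0/h^0: z\in L_2\}.$$

Since $\langle z^0,z^0\rangle=2h^0$, this is the image of $L_2$ under a reflection preserving $\langle\cdot,\cdot\rangle$. So $L_1$ also defines a self-dual system, and by (1) its gap is $h^0\theta$. An optimal solution with $\tau>0$ yields optimal solutions of the original pair, and one with $\kappa>0$ certifies primal or dual infeasibility [15].

We compare these systems with a model subspace $W\subseteq\mathbf R^N$. The *deviation* of an isotropic subspace $M$ from $W$ is

$$\dim M-\dim\big(M\cap(W\times W^\perp)\big).$$

**Proposition 1.** *Let $W\subseteq\mathbf R^n$ be a subspace and let*

$$d:=\dim(W+\ker A)-\dim(W\cap\ker A). \tag{2}$$

*Then $L_0$ has deviation $d$ from $W$. The deviations of $L_2$ and $L_1$ from $W\times\{0\}$ are $d+1$ and at most $d+2$, respectively.*

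**Proof:** The intersection of $L_0$ with $W\times W^\perp$ is $(W\cap\ker A)\times(W+\ker A)^\perp$, which has dimension $n-d$. The corresponding intersection for $L_2$ consists of the same pairs $(x,s)$, with $\tau=0$ and with $\kappa$ determined by $(x,s)$. Finally, the reflection fixes a hyperplane pointwise. $\square$

We call (2) the *distance* between $W$ and $\ker A$. It is the usual metric on subspaces. If $A=A_0+E$ with $E$ of rank $k$, then $\ker A_0\cap\ker E$ has codimension at most $k$ in both kernels, so $W=\ker A_0$ gives $d\le2k$. If $A$ arises from $A_0$ by appending $k$ rows and columns in total, then $W=\ker A_0\times\{0\}$ gives $d\le k$.

## 3. The central paths and circuit ratios

By the existence and uniqueness of the central path of an LP, a self-dual system has for each $\mu>0$ a unique point $z(\mu)$ with $Xs=\mu e$. For $\mu\ge0$, define

$$f_j(\mu):=\max\{z_j: z\in z^0+L,\ z\ge0,\ x^Ts\le N\mu\}.$$

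Up to a scaling of the argument, these functions form the *max central path* of [2]. Each $f_j$ is piecewise linear, concave, and nondecreasing, and $f_j(\mu)/\mu$ is nonincreasing. For $\eta\in(0,1]$, the *straight-line complexity* $\mathrm{SLC}_\eta(f_j)$ is the least number of pieces of a continuous piecewise linear function lying between $\eta f_j$ and $f_j$.

For nonnegative points, each term on the left of (1) is at most the right-hand side. This gives the familiar inequalities

$$z_j(\mu)\le f_j(\mu)\le 2Nz_j(\mu) \tag{3}$$

and

$$z(\mu')\le 2Nz(\mu),\qquad z(\mu)/\mu\le 2Nz(\mu')/\mu'\qquad(\mu'\le\mu). \tag{4}$$

When $h^0=N$, the projective map of [7] sends the center $z(\mu)$ of (HSDP$_1$) to the center $z(\mu)/\mu$ of (HSDP$_2$), whose parameter is $1/\mu$. It therefore interchanges the two inequalities in (4).

We next describe the model subspaces. A nonzero vector of $W$ is *elementary* if its support is minimal. For $i\ne j$, let

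$$R_{ij}(W):=\{|g_j/g_i|: g \text{ elementary in } W,\ g_ig_j\neq0\}.$$

For an integer $q\ge1$ and a real $\chi\ge1$, we call $W$ *$(q,\chi)$-balanced* if each $R_{ij}(W)$ is covered by $q$ intervals of the form $[r,\chi r]$.

Take a matrix of full row rank with kernel $W$. Both $R_{ij}(W)$ and $R_{ji}(W^\perp)$ consist of the nonzero absolute values of the tableau entries that link a basic variable $j$ to a nonbasic variable $i$. Hence $W^\perp$ is $(q,\chi)$-balanced whenever $W$ is.

The main case is $q=1$. For $A_0$ of full row rank, $\bar\chi_{A_0}$ is the largest norm of a tableau $B^{-1}A_0$ (see [3]). It depends only on the kernel, and so is defined for any $A_0$ by deleting redundant rows. All the ratios above lie in $[1/\bar\chi_{A_0},\bar\chi_{A_0}]$, and a column scaling multiplies each $R_{ij}$ by a constant. Thus

$$\ker A_0\ \text{ is }\ \big(1,(\bar\chi^*_{A_0})^2\big)\text{-balanced}. \tag{5}$$

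The use of circuit ratios to describe $\bar\chi^*$ comes from [3]. The following lemma lets us pass from projections to elementary vectors.

**Lemma 1.** *Let $\Pi$ be the orthogonal projection onto a subspace $U\subseteq\mathbf R^{2N}$. Suppose $\|a\|\le1$ and $|(\Pi a)_j|\ge\epsilon>0$. Then $U$ has an elementary vector $g$ with*

$$\|g\|\le1,\qquad |g^Ta|\ge\frac{\epsilon}{2N},\qquad g_j\ge\Big(\frac{\epsilon}{2N}\Big)^2.$$

**Proof:** Let $e_j$ be the $j$th unit vector. By [12], $\Pi e_j$ is a sum of at most $2N$ elementary vectors whose nonzero components agree in sign with those of $\Pi e_j$. One of them, $g$, has $|g^Ta|\ge\epsilon/(2N)$. The agreement of signs gives $|g|\le|\Pi e_j|$. Hence $\|g\|\le 1$ and

$$g_j=g^T\Pi e_j\ge\|g\|^2\ge(g^Ta)^2. \qquad\square$$

## 4. Straight pieces of a central path

Throughout this section, $W\subseteq\mathbf R^N$ is $(q,\chi)$-balanced and deviations are measured from $W$. The orthogonal complement of $W\times W^\perp$ is

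$$V:=W^\perp\times W.$$

Each elementary vector of $V$ is supported in one block, so $V$ is also $(q,\chi)$-balanced.

A *chain* is a family of points $z(\mu)>0$, indexed by a finite set $T\subset(0,\infty)$, that satisfies $Xs=\mu e$ and (4). We call it *$(d,\Lambda)$-anchored* if there are an isotropic subspace $M$ of deviation at most $d$, fixed vectors $u,v\ge0$, and points $w(\mu)\in M$ with

$$|z(\mu)-w(\mu)|\le u+\mu v\le\Lambda z(\mu)\qquad(\mu\in T). \tag{6}$$

The dimension of $M$ may be less than $N$. If $L$ has deviation at most $d$, then any finite part of its central path is $(d,2N)$-anchored: take $M=L$, $u=z(\min T)$, $v=0$, and $w(\mu)=z(\mu)-u$.

A positive function *varies by at most $K$* on a set if the ratio of any two of its values there is at most $K$. Fix $i\in\{1,\dots,N\}$. A subset of $T$ is *$K$-straight* if $x_i$ or $s_i$ varies by at most $K$ on it.

We *reverse* a chain by replacing $z(\mu)$ with $z(\mu)/\mu$ and $\mu$ with $1/\mu$, as in the passage between the two formulations. The result is again a chain. Condition (6) is preserved, with $w$ divided by $\mu$ and with $u$ and $v$ interchanged. Straightness is preserved because $x_i/\mu=1/s_i$.

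Most of the work lies in the following lemma.

**Lemma 2.** *Let $\Lambda\ge\max\{32N,\chi\}$. The index set of a $(d,\Lambda)$-anchored chain is a union of at most $4Nq(17N^2q)^d$ sets, each of which is $\Lambda^{14\cdot23^d}$-straight.*

**Proof:** We use induction on $d$, beginning with some observations at a single $\mu\in T$. Put

$$\ell=(\ell^x,\ell^s):=(z-w)/z,\qquad (p,p'):=w/z=(e-\ell^x,\ e-\ell^s).$$

By (6),

$$\|\ell\|_\infty\le\Lambda,\qquad \|w/z\|_1\le 2N(1+\Lambda)\le\Lambda^2/8. \tag{7}$$

Say that $j$ is *held* at $\mu$ if $|\ell_j|\ge2\Lambda^{-3}$. Then

$$\Lambda^{-3}z_j\le\max\{u_j,\mu v_j\}\le\Lambda z_j,$$

and we distinguish two *types* according to whether $u_j\ge\mu v_j$. On a set where $j$ is held with a fixed type, either $z_j$ or $z_j/\mu$ varies by at most $\Lambda^4$. Since $z_{j^*}=\mu/z_j$, the same statement holds for $j^*$.

Let $Q$ be the orthogonal projection onto $XW^\perp$. Because $SW=X^{-1}W$, the projection onto $SW$ is $P:=I-Q$. So the projection onto $ZV$ is $\Pi=\operatorname{diag}(Q,P)$. Define

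$$\pi:=\Pi(w/z)=(Qp,Pp').$$

Since $M$ is isotropic, $p^Tp'=0$. We therefore have

$$e=(Qp+Pp')+Q\ell^x+P\ell^s, \tag{8}$$

$$\|\pi\|^2=(Qp-Pp')^T(p-p')=(Qp-Pp')^T(\ell^s-\ell^x). \tag{9}$$

We split $T$ into two parts according to the size of $\pi$.

*The part where $\|\pi\|<1/2$.* The vectors $Qp$ and $Pp'$ are orthogonal, so their sum has norm $\|\pi\|$. Component $i$ of (8) then gives $l\in\{i,i^*\}$ and an index $j$ in the same block with

$$|\Pi_{lj}\ell_j|\ge1/(4N).$$

Thus $j$ is held and $|\Pi_{lj}|\ge\Lambda^{-2}$. If $j\neq l$, Lemma 1 with $a=e_l$ gives an elementary $y\in V$ with

$$\Lambda^{-3}\le z_l|y_l|\le1,\qquad \Lambda^{-6}\le z_j|y_j|\le1.$$

Hence $z_l/z_j$ lies between $\Lambda^{-3}|y_j/y_l|$ and $\Lambda^6|y_j/y_l|$.

Classify $\mu$ by $j$, by its type, and, if $j\ne l$, by a covering interval containing $|y_j/y_l|$. There are at most $4Nq$ classes. On each of them $z_l/z_j$ varies by at most $\Lambda^{10}$, so $z_l$ or $z_l/\mu$ varies by at most $\Lambda^{14}$. Each class is therefore $\Lambda^{14}$-straight.

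If $d=0$, then $w$ is orthogonal to $V$ and $\pi=0$ on all of $T$. This proves the base case, and we now assume $d\geq1$.

*The part where $\|\pi\|\ge1/2$.* The right-hand side of (9) is a sum of $4N$ terms $\pm\pi_j\ell_{j'}$ with $j'\in\{j,j^*\}$. One of them has absolute value at least $1/(16N)\ge 2/\Lambda$. By (7), $j'$ is held and $|\pi_j|\ge\Lambda^{-2}$. Lemma 1 with $a=\Lambda^{-2}w/z$ gives an elementary $y=y(\mu)\in V$ such that

$$\|Zy\|_\infty\le1,\qquad z_j|y_j|\ge\Lambda^{-10},\qquad |y^Tw|\ge\Lambda^{-3}. \tag{10}$$

Classify $\mu$ by $j$, $j'$, and the type of $j'$. This gives at most $8N$ classes, and we consider one of them. Reversal preserves (10) if $y$ is multiplied by $\mu$. After reversing if necessary, we may assume that $z_j$ varies by at most $\Lambda^4$ on the class.

We cut the class into runs, on each of which a single vector $y$ can be used. Let $\mu_1$ be the smallest element. Given $\mu_t$, put $y^t:=y(\mu_t)$. Let $\mu_{t+1}$ be the first larger element of the class, if there is one, for which some index $l$ satisfies

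$$z_l(\mu_{t+1})|y^t_l|>\Lambda^{16}. \tag{11}$$

Necessarily $l\ne j$. Label this cut by $l$ and by a covering interval containing $|y^t_l/y^t_j|$.

No label occurs twice. Indeed, suppose that cuts $t<t'$ have the same label. From (10) and the bound on the variation of $z_j$, we get $|y_j^{t'}|\ge\Lambda^{-14}|y_j^t|$. The common interval then gives $|y_l^{t'}|\ge\Lambda^{-15}|y_l^t|$. Since $\mu_{t+1}\le\mu_{t'}$, (4) and (11) imply

$$z_l(\mu_{t'})|y_l^{t'}|>\Lambda/(2N)>1,$$

which contradicts (10). Hence there are at most $(2N-1)q+1\le2Nq$ runs.

Consider the run that starts at $\mu_t$, and write $y:=y^t$ and $\bar w:=w(\mu_t)$. Throughout the run $\|Z(\mu)y\|_\infty\le\Lambda^{16}$. By (7) and (10),

$$\lambda(\mu):=\frac{y^Tw(\mu)}{y^T\bar w}\quad\text{satisfies}\quad|\lambda(\mu)|\le\Lambda^{21}.$$

Now set

$$M':=\{w\in M:y^Tw=0\},\qquad w'(\mu):=w(\mu)-\lambda(\mu)\bar w,\qquad u':=u+\Lambda^{21}|\bar w|.$$

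The subspace $M'$ is isotropic, contains $w'(\mu)$, and has dimension one less than $M$. It also contains $M\cap(W\times W^\perp)$, because $y\in V$. So its deviation is at most $d-1$.

As $\mu_t$ is the smallest element of the run, (4) gives

$$|\bar w|\le(1+\Lambda)z(\mu_t)\le\Lambda^2z(\mu)/8.$$

Therefore

$$|z(\mu)-w'(\mu)|\le u'+\mu v\le\Lambda^{23}z(\mu).$$

Each run is thus $(d-1,\Lambda^{23})$-anchored, and the induction hypothesis covers it by $\Lambda^{14\cdot23^d}$-straight sets. There are at most $16N^2q$ runs in all. The total number of sets is at most

$$4Nq+16N^2q\cdot4Nq(17N^2q)^{d-1}\le4Nq(17N^2q)^d. \qquad\square$$

To state the consequence for central paths, put

$$B_d:=(400N^2q)^d\,Nq\log(2N\chi).$$

Constants in $O(\cdot)$ are absolute unless we say that a parameter is fixed.

**Theorem 1.** *Consider a self-dual system whose subspace has deviation at most $d$ from a $(q,\chi)$-balanced subspace. For each $j$, we can divide $(0,\infty)$ into $O(B_d)$ intervals, on each of which $f_j(\mu)$ or $f_j(\mu)/\mu$ varies by at most $2$. In particular,*

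$$\mathrm{SLC}_{1/4}(f_j)=O(B_d).$$

**Proof:** Mark the point $\mu=1$. Moving upward, repeatedly mark the first point at which both $f_j$ and $f_j/\mu$ have changed by a factor of at least $2$ since the previous mark. Do the same moving downward.

Apply Lemma 2 to any finite set of marks, with $\Lambda=32N\chi$ and with $i$ the pair containing $j$. Both $f_j$ and $f_j/\mu$ are monotone, so by (3) a $K$-straight set contains at most $1+\log_2(2NK)$ marks. Since $17\cdot23<400$, there are $O(B_d)$ marks.

By continuity, one of the two functions changes by a factor of exactly $2$ between consecutive marks. By monotonicity, one of them varies by at most $2$ on each of the two remaining intervals. This proves the first claim.

For the second, interpolate $f_j$ linearly between the marks. On the two remaining intervals, continue by a constant or by a multiple of $\mu$, as appropriate. The resulting function lies between $f_j/2$ and $2f_j$, and we halve it. $\square$

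By Proposition 1, if $\ker A$ is at distance $d$ from a $(q,\chi)$-balanced subspace, the bounds for the primal-dual pair, (HSDP$_2$), and (HSDP$_1$) are $O(B_d)$, $O(B_{d+1})$, and $O(B_{d+2})$. None of them depends on $b$, $c$, or $z^0$.

## 5. Path-following methods

We apply two known algorithms to (HSDP$_1$), starting from $z^0=e$. This point is central with $\mu=1$.

The first is the subspace layered least squares method. We use the following guarantee ([2], Theorem 1.4, in the form stated in [5], Theorem 1.6). Given a standard-form LP with $\nu$ variables and a point on its central path, the method finds a strictly complementary pair of optimal solutions in

$$O\Big(\sqrt\nu\,\log\nu\ \sum_{j=1}^{\nu}\mathrm{SLC}_{1/4}(f_j)\Big) \tag{12}$$

iterations, where the $f_j$ form the primal max central path. Each iteration takes polynomially many arithmetic operations in $\nu$. In our case $\nu=2N$. By self-duality, both members of the pair give optimal solutions of (HSDP$_1$), and one of these has $\tau>0$ or $\kappa>0$.

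The second is the predictor-corrector method of Mizuno, Todd, and Ye [8]. Let

$$\mathcal N(\beta):=\{z\in F:\|Xs-\mu e\|\le\beta\mu,\ \mu=x^Ts/N\}.$$

At $z\in\mathcal N(1/4)$, the method finds $(\Delta x,\Delta s)\in L$ with $S\Delta x+X\Delta s=-Xs$ and moves along this direction as far as $\mathcal N(1/2)$ allows. A corrector step then returns to $\mathcal N(1/4)$ without changing $\mu$. Each iteration decreases $\log\mu$ by $\Omega(N^{-1/2})$ [8]. After a predictor step of size $\alpha$, the complementary products are $(1-\alpha)Xs+\alpha^2\Delta X\Delta s$. So the next parameter also satisfies

$$\mu^+\le4\|\Delta X\Delta s\|. \tag{13}$$

The use of singular values in the next lemma follows an idea of [2].

**Lemma 3.** *Let $I$ be an interval on which, for each $i\le N$, either $f_i$ or $f_i/\mu$ varies by at most $2$. For $0<\epsilon\le1/4$, the predictor-corrector method has*

$$O\big(N(\sqrt N\log N+\log\log(1/\epsilon))\big)$$

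*iterates with $\mu\in I\cap[\epsilon,1]$.*

**Proof:** Write $\lesssim$ for an inequality that holds up to a factor $N^{O(1)}$. By (1), points of $\mathcal N(1/4)$ satisfy $f_j(\mu)/(3N)\le z_j\le f_j(\mu)$. Interchanging two mates, or scaling them reciprocally, does not affect the algorithm. We may therefore assume that, for such points with $\mu\in I$, all components of $x$ and $s/\mu$ and their reciprocals are $\lesssim1$.

Simultaneous diagonalization gives a basis $(\xi^t,\sigma^t)$ of $L$ in which the $\xi^t$ are mutually orthogonal and so are the $\sigma^t$. Call the ratios $\|\sigma^t\|/\|\xi^t\|$ and the lower end of $I$ *critical values*. There are at most $N+1$ of them.

Suppose the parameter $\mu$ of an iterate $z$ differs from every critical value by a factor of at least $K\ge1$. Decompose

$$z-z(\mu/K)=(\xi',\sigma')+(\xi'',\sigma''),$$

where the first term uses the basis vectors with ratio at most $\mu/K$ and the second uses the others. Orthogonality gives

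$$\|\sigma'\|\le\frac\mu K\|\xi'\|\lesssim\frac{\mu}{K},\qquad \|\xi''\|\le\frac{\|\sigma''\|}{K\mu}\lesssim\frac1K.$$

Also $\sigma''-s=-s(\mu/K)-\sigma'$ has norm $\lesssim\mu/K$. So the right-hand side of

$$S(\Delta x+\xi'')+X(\Delta s+\sigma'')=S\xi''+X(\sigma''-s)$$

has norm $\lesssim\mu/K$. After multiplication by $(XS)^{-1/2}$, the two terms on the left are orthogonal, because $L$ is isotropic. It follows that $\|\Delta x\|\lesssim1/K$ and $\|\Delta s\|\lesssim\mu$. By (13), $\mu^+\lesssim\mu/K$.

Let $D$ be the distance from $\log\mu$ to the logarithm of the nearest critical value. We have shown that, for some absolute constant $C$, an iteration with $D\ge C\log N$ decreases $\log\mu$ by at least $D/2$. Each critical value accounts for $O(\sqrt N\log N)$ iterates with $D<C\log N$. It accounts for $O(1)$ iterates in each range $D_0\le D<2D_0$ with $D_0\ge C\log N$. Finally, an iterate with $D>\max\{C\log N,2\log(1/\epsilon)\}$ is the last one in $[\epsilon,1]$. Summing over these ranges proves the lemma. $\square$

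Superimposing the partitions of Theorem 1 for $f_1,\dots,f_N$ gives $O(NB_{d+2})$ intervals to which Lemma 3 applies. Together with (12), this proves

**Theorem 2.** *Suppose $\ker A$ is at distance at most $d$ from a $(q,\chi)$-balanced subspace. Let $b$ and $c$ be arbitrary, let $N=n+1$, and consider (HSDP$_1$) with $z^0=e$.*

*(a) The method of [2] finds optimal solutions of the original pair, or a certificate of primal or dual infeasibility, in $O(B_{d+2}N^{3/2}\log N)$ iterations.*

*(b) For $0<\epsilon\le1/4$, the predictor-corrector method reaches $\mu\le\epsilon$ in*

$$O\big(B_{d+2}N^2(\sqrt N\log N+\log\log(1/\epsilon))\big)$$

*iterations.*

$\square$

Neither method uses the model subspace, so the bounds hold for the best choice of it. By Theorem 1 of [7], the predictor-corrector iterates for the two formulations correspond. Hence (b) also bounds the number of iterations needed to reach $\mu\ge1/\epsilon$ in (HSDP$_2$).

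## 6. Applications and a lower bound

Combining (5) with the remarks after Proposition 1 gives the result announced in the introduction.

**Corollary 1.** *Suppose that $A-A_0$ has rank at most $k$, or that $A$ arises from $A_0$ by appending $k$ arbitrary rows and columns in total. For all $b$ and $c$, the method of Theorem 2(a) takes at most*

$$n^{O(k+1)}\log(2\bar\chi^*_{A_0})$$

*arithmetic operations.*

$\square$

For fixed $k$, the method is therefore strongly polynomial in the real-number model whenever $\log\bar\chi^*_{A_0}$ is polynomial in $n$. This includes integer matrices $A_0$ whose encoding length is polynomial in $n$ [14], such as those of network and multicommodity flows. We do not analyze bit complexity; rounding techniques for the method are developed in [5].

The corollary cannot be obtained by bounding $\bar\chi^*_A$. Appending the row $(0,\delta,1,2)$ to $(1,1,1,1)$ produces the elementary vectors $(1-\delta,-1,\delta,0)$ and $(1,0,-2,1)$. By (5), $\bar\chi^*_A\to\infty$ as $\delta\downarrow0$.

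Allowing $q>1$ covers further cases. If $A_0$ is block diagonal, with arbitrary real blocks of at most $r$ rows each, then its elementary vectors have at most $r+1$ nonzero components. Its kernel is thus $(n^{r+1},1)$-balanced. For fixed $r$ and a fixed number of linking rows and columns, Theorem 2(a) gives a polynomial bound with no condition number at all. On the other hand, generalized flows with arbitrary gains can have exponentially many scales of circuit ratios, and our theorems give no polynomial bound for them.

We finish by showing that the exponent has the right order. The construction adapts that of [1], using many folds at each level, and the calculation follows the direct approach of Kaul and Végh [6].

**Proposition 2.** *Let $h,p\ge1$ be integers and let $\eta\in(0,1]$. There is a strictly feasible primal-dual pair with $n=h(4p+3)+1$ variables, whose matrix is an identity matrix with $k=2h+1$ columns appended, such that*

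$$\mathrm{SLC}_\eta(f_j)\ge(4p)^h/2$$

*for some $j$.*

**Proof:** Choose $t_h>2^h/\eta$ and put $t_{l-1}:=t_l^{4p}$ for $l=h,\dots,1$. Fix $v_0:=1$. We minimize $u_0$ over nonnegative variables $u_0,u_1,v_1,\dots,u_h,v_h$. For $l=1,\dots,h$ we impose

$$
\begin{aligned}
u_l&\le t_{l-1}^{-r}u_{l-1}+t_{l-1}^{r}v_{l-1}\qquad (r\in\mathbf Z,\ |r|\le p),\\
v_l&\le t_{l-1}^{-r}u_{l-1}+t_{l-1}^{r}v_{l-1}\qquad (r\in\mathbf Z+\tfrac12,\ |r|\le p).
\end{aligned}
$$

Adding slack variables gives a matrix of the stated form. The problem is strictly feasible and has bounded level sets, so its dual is strictly feasible too. The optimal value is $0$.

Let $f(g)$ be the largest feasible value of $u_h$ subject to $u_0\le g$. It is obtained by setting $u_0=g$ and making each later variable as large as possible in turn. Let $U_l,V_l$ be the values produced by the same recursion with each sum replaced by the maximum of its two terms. Then $U_h\le f(g)\le2^hU_h$.

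Write $U_l=G_lt_l^{\gamma_l}$ and $V_l=G_lt_l^{-\gamma_l}$, so that $G_0=\sqrt g$. Suppose $|\gamma_{l-1}|\le p$, and let $\delta$ be the distance from $\gamma_{l-1}$ to the nearest integer. Then

$$U_l=G_{l-1}t_{l-1}^{\delta},\qquad V_l=G_{l-1}t_{l-1}^{1/2-\delta}.$$

Hence $G_l=G_{l-1}t_{l-1}^{1/4}$ and $\gamma_l=p(4\delta-1)$.

The map $\gamma_{l-1}\mapsto\gamma_l$ sweeps across $[-p,p]$ exactly $4p$ times, beginning and ending at $-p$. As $\gamma_0$ traverses $[-p,p]$, therefore, $\gamma_h$ rises from $-p$ to $p$ and returns $(4p)^h/2$ times. Also $G_h=G\sqrt g$ for a constant $G$.

Let $\varphi$ be piecewise linear with $\eta f\le\varphi\le f$. At both ends of each such excursion,

$$\varphi(g)\le2^hGt_h^{-p}\sqrt g.$$

If $\varphi$ were affine on the excursion, this inequality would hold throughout it, by concavity of the square root. But at the peak $\varphi(g)\ge\eta Gt_h^p\sqrt g$, which is larger. So every excursion has a breakpoint of $\varphi$ in its interior. $\square$

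Thus, for a fixed odd number $k\ge3$ of columns appended to a matrix with bounded $\bar\chi^*$, the worst-case straight-line complexity of a coordinate of the primal-dual path lies between $\Omega(n^{(k-1)/2})$ and $O(n^{2k+1}\log n)$. We have not determined the exact exponent.
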